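\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}

\newtheorem{theorem}{\normalfont\bfseries Theorem}
\newtheorem{assumption}{\normalfont\bfseries Assumption}
\newtheorem{corollary}{\normalfont\bfseries Corollary}
\newtheorem{remark}{\normalfont\bfseries Remark}
\newtheorem{example}{\normalfont\bfseries Example}
\newtheorem*{problem}{\normalfont\bfseries Problem Statement}

\newcommand{\aE}{\alpha_{\rm e}}
\newcommand{\qs}{\dot{q}_{\rm s}}

\title{\LARGE \bf
A Short Proof of Model-Free Safety\\ under Exponential Velocity Tracking
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Molnar, Cosner, Singletary, Ubellacker and Ames showed that a robot which tracks a safe velocity stays in its safe set under three conditions: a Lyapunov function of the tracking error decays faster than the barrier rate, the barrier has bounded gradient on the safe set, and the initial error is small relative to the initial safety margin.
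We give a short proof of this theorem, with the same constant and the same set of initial conditions.
The proof rests on one inequality and the mean value theorem.
It needs no invariance theorem, no comparison lemma and no integration.
It also never uses the gradient bound outside the safe set, and never differentiates the Lyapunov function at its nonsmooth points.
\end{abstract}

\section{INTRODUCTION}

Control barrier functions (CBFs)~\cite{Ames2017} are easy to design for a kinematic model of a robot and often hard to design for its full dynamics.
A common remedy is to compute a safe velocity from the kinematics and pass it to a tracking controller~\cite{Singletary2021}.
Molnar et al.~\cite[Thm.~3]{Molnar2022} justified this practice.
Let the barrier $h$ have rate $\alpha$ and bounded gradient on the safe set, and let a Lyapunov function $V$, comparable to the norm of the tracking error, decay at a rate ${\lambda > \alpha}$.
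Their theorem says that the robot is safe if ${V \leq \aE h}$ initially, where $\aE$ is an explicit constant.

The original proof derives the CBF inequality ${\dot{h}_V \geq -\alpha h_V}$ for ${h_V = \aE h - V}$ and then cites the invariance theorem of~\cite{Ames2017}.
A second route, through an exponential bound on the error and the comparison lemma, is sketched in~\cite[Rem.~4]{Molnar2022}.
Later versions of the result use a time-varying barrier~\cite{Molnar2023}, Nagumo's theorem~\cite{Cohen2024}, an integrating factor~\cite{Liu2025}, or a nonlinear margin obtained from a comparison equation~\cite{Bousias2026}.
The most compact formulation that we know is in~\cite[Sec.~II]{Ames2026}.
It reduces the problem to two scalar differential inequalities, and that paper recovers safety from a categorical form of the comparison lemma.

Here we prove the theorem of~\cite{Molnar2022} without solving or comparing any differential inequality.
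The observation is that, just after a supposed departure from ${V \leq \aE h}$, the quantity $\aE h$ falls at speed at most $\lambda V$, while $V$ falls at speed at least $\lambda V$.
Hence no departure is possible.
This has two benefits.
First, the comparison step disappears.
Second, the same few lines settle two points that the original proof leaves implicit: the gradient bound is available only on the safe set, and $V$ is not differentiable at zero error.

The function $h_V$ and the constant $\aE$ are due to~\cite{Molnar2022}.
Arguing from the last time spent in a set is a classical device, and barrier conditions imposed only just outside a set appear in~\cite{Maghenem2021}.
Our contribution is to notice that this device alone proves the theorem.
The earlier proofs are already short, so the saving is modest in length; Remark~\ref{rem:comparison} states exactly what is saved.

Section~\ref{sec:preliminaries} fixes the setting.
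Section~\ref{sec:theory} contains the theorem, its proof and a variant with disturbances.
Section~\ref{sec:application} examines the hypotheses on two examples, and Section~\ref{sec:conclusions} closes with a summary.

\section{PRELIMINARIES}
\label{sec:preliminaries}

We write ${\| \cdot \|}$ for the Euclidean norm and treat gradients as row vectors.
The robot has configuration ${q \in Q \subseteq \mathbb{R}^n}$ and dynamics:
\begin{equation}
D(q) \ddot{q} + C(q,\dot{q}) \dot{q} + G(q) = B u,
\label{eq:system}
\end{equation}
under a feedback ${u = k(q,\dot{q})}$.
As in~\cite{Molnar2022}, the solution is assumed to exist for all ${t \geq 0}$.
All we use about~(\ref{eq:system}) is that $q(t)$ is continuously differentiable.

\begin{assumption} \label{assum:set}
The safe set is:
\begin{equation}
S = \{ q \in Q : h(q) \geq 0 \},
\label{eq:safeset}
\end{equation}
where ${h : Q \to \mathbb{R}}$ is continuously differentiable and ${\| \nabla h(q) \| \leq C_h}$ for all ${q \in S}$, with a constant ${C_h > 0}$.
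\end{assumption}

Our main tool is the following consequence of the mean value theorem: a continuous function on $[a,b]$ whose derivative is nonnegative on $(a,b)$ is nondecreasing.

\section{SAFETY BY VELOCITY TRACKING}
\label{sec:theory}

\subsection{Control Method}

The method of~\cite{Molnar2022} fixes ${\alpha > 0}$ and assigns to each ${q \in Q}$ a {\em safe velocity} $\qs$ such that:
\begin{equation}
\nabla h(q) \qs \geq - \alpha h(q).
\label{eq:safe_velocity}
\end{equation}
The feedback then acts to reduce the error ${\dot{e} = \dot{q} - \qs}$.

\begin{assumption} \label{assum:tracking}
There are constants ${k_1, \lambda > 0}$ and a function ${V : Q \times \mathbb{R}^n \to \mathbb{R}_{\geq 0}}$ with:
\begin{equation}
k_1 \| \dot{e} \| \leq V(q,\dot{e}).
\label{eq:Lyapunov}
\end{equation}
Along the solution, ${V(t) = V(q(t),\dot{e}(t))}$ is continuous, and whenever ${V(t) > 0}$ it is differentiable with:
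\begin{equation}
\dot{V} \leq - \lambda V.
\label{eq:stability}
\end{equation}
\end{assumption}

Since $V(t)$ is continuous, nonnegative, and decreasing on every interval where it is positive, it never increases.
In particular, once it is zero it stays zero.

Assumption~\ref{assum:tracking} is implied by the one in~\cite{Molnar2022}, which also requires ${V \leq k_2 \| \dot{e} \|}$ and continuous differentiability of $V$.
The latter has to be understood away from ${\dot{e} = 0}$, because no function lying between ${k_1 \| \dot{e} \|}$ and ${k_2 \| \dot{e} \|}$ is differentiable there.

\begin{problem}
\textit{
Find initial conditions ${(q_0,\dot{e}_0)}$ for which~(\ref{eq:safe_velocity}) and Assumptions~\ref{assum:set} and~\ref{assum:tracking} keep $q(t)$ in $S$ for all ${t \geq 0}$.
}
\end{problem}

A linear example shows the best answer one can expect.

\begin{example}[Double integrator] \label{ex:double_integrator}
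Let ${\ddot{q} = u}$ on ${Q = \mathbb{R}}$, with ${h(q) = q}$, ${\qs = -\alpha q}$ and ${u = -\alpha \dot{q} - \lambda \dot{e}}$.
Then ${\ddot{e} = -\lambda \dot{e}}$, so the assumptions hold with ${V = |\dot{e}|}$ and ${k_1 = C_h = 1}$.
The solution satisfies:
\begin{equation}
{\rm e}^{\alpha t} q(t) = q_0 + \dot{e}_0 \int_0^t {\rm e}^{(\alpha - \lambda) \tau} \, {\rm d}\tau .
\end{equation}
For ${\dot{e}_0 < 0}$, the motion is therefore safe exactly when ${\lambda > \alpha}$ and ${|\dot{e}_0| \leq (\lambda - \alpha) q_0}$.
Thus, in the theorem below, the condition ${\lambda > \alpha}$ is needed and the constant $\aE$ cannot be increased.
\end{example}

\subsection{Main Result}

The following is Theorem~3 of~\cite{Molnar2022}.

\begin{theorem} \label{thm:safety}
\textit{
Let Assumptions~\ref{assum:set} and~\ref{assum:tracking} hold for system~(\ref{eq:system}), let the safe velocity satisfy~(\ref{eq:safe_velocity}) on $Q$, and let ${\lambda > \alpha}$.
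Define:
\begin{align}
\begin{split}
\aE & = (\lambda - \alpha) k_1 / C_h, \\
S_V & = \{ (q,\dot{e}) \in Q \times \mathbb{R}^n : V(q,\dot{e}) \leq \aE h(q) \}.
\end{split}
\label{eq:SV}
\end{align}
If ${(q_0,\dot{e}_0) \in S_V}$, then ${(q(t),\dot{e}(t)) \in S_V}$, and hence ${q(t) \in S}$, for all ${t \geq 0}$.
}
\end{theorem}

\begin{proof}
Write ${h(t) = h(q(t))}$.
Suppose that ${V \leq \aE h}$ fails at some time $T$, and let $s$ be the last time before $T$ at which it holds.
Then ${\aE h < V}$ on $(s,T]$.

If ${V(s) > 0}$, then ${h(s) > 0}$, so just after $s$ we have ${V > 0}$ and ${q \in S}$.
If ${V(s) = 0}$, then $V$ and $\dot{e}$ stay zero.
In both cases, (\ref{eq:stability}) and ${|\nabla h \, \dot{e}| \leq C_h V / k_1}$ hold just after $s$, and so:
\begin{align}
\begin{split}
\aE \dot{h} & = \aE \nabla h \, \qs + \aE \nabla h \, \dot{e} \\
& \geq - \alpha V - (\lambda - \alpha) V = - \lambda V \geq \dot{V}.
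\end{split}
\label{eq:key}
\end{align}
The first term was bounded by~(\ref{eq:safe_velocity}) and ${\aE h < V}$, and the second by the definition of $\aE$.
Thus ${\aE h - V}$ is nondecreasing on some interval ${[s,s+\delta]}$, ${\delta > 0}$.
So ${V \leq \aE h}$ persists beyond $s$, contradicting the choice of $s$.
\end{proof}

\begin{remark}
Inequality~(\ref{eq:key}) explains the constant.
The tracking controller supplies a decay rate $\lambda$.
A share $\alpha$ of it pays for the approach to the boundary that~(\ref{eq:safe_velocity}) permits.
The remainder ${\lambda - \alpha}$ pays for the tracking error, whose cost is ${\aE C_h / k_1}$.
Equating these last two quantities gives~(\ref{eq:SV}).
\end{remark}

\begin{remark} \label{rem:comparison}
The hypotheses yield ${\dot{h}_V \geq -\alpha h_V}$ only where the gradient is bounded, that is, on $S$, or where the error is zero.
A barrier inequality on a set does not by itself keep solutions in that set; see~\cite{Konda2021} and Example~\ref{ex:degenerate}.
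The invariance theorem cited in~\cite{Molnar2022} is also stated for a continuously differentiable barrier, which $h_V$ is not.
The shortest completion of that argument that we know has three steps:
(i) derive the inequality for $h_V$ on $S$;
(ii) integrate it up to the first zero of $h$, to find that ${V = 0}$ there;
(iii) integrate ${\dot{h} \geq -\alpha h}$ from that time on.
The proof above also has one inequality and one distinguished time, but it omits both integrations.

The formulation in~\cite{Ames2026} avoids this localization by assuming its bound on $\dot{h}$ everywhere, and it still needs the comparison lemma.
Under the corresponding assumption ${\| \nabla h \| \leq C_h}$ on $Q$, and with~(\ref{eq:stability}) at all times, our case distinction drops out.
Then~(\ref{eq:key}) holds on all of $(s,T]$, and the proof is that inequality alone.
\end{remark}

\begin{remark} \label{rem:local}
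The gradient bound was used only at times when ${0 < \aE h < V}$.
Since ${V \leq V(0) \leq \aE h(q_0)}$, it suffices that $C_h$ bound $\| \nabla h \|$ on the layer ${\{ q : 0 \leq h(q) \leq h(q_0) \}}$.
\end{remark}

\begin{remark} \label{rem:onS}
If~(\ref{eq:safe_velocity}) is known only on $S$, the conclusion still holds when ${h(q_0) > 0}$.
Indeed, suppose that $h$ has a first zero $T_0$.
The proof applies on $[0,T_0]$ and gives ${V \leq \aE h}$ there.
Hence ${\dot{h} \geq -\alpha h - C_h V / k_1 \geq -\lambda h}$, and ${h(T_0) \geq {\rm e}^{-\lambda T_0} h(q_0) > 0}$, a contradiction.
The remaining points of $S_V$ have ${h(q_0) = 0}$ and ${\dot{e}_0 = 0}$.
From these the robot follows ${\dot{q} = \qs}$ exactly, so it is safe precisely when that kinematic motion is.
\end{remark}

\subsection{Effect of Disturbances}

When the error decays only to a neighborhood of zero, the robot may leave $S$, so we now bound the gradient on all of $Q$.
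The same inequality then limits the violation.

\begin{corollary} \label{cor:ISSf}
\textit{
Let $h$ be continuously differentiable with ${\| \nabla h \| \leq C_h}$ on $Q$, let~(\ref{eq:safe_velocity}) and~(\ref{eq:Lyapunov}) hold, and let ${\lambda > \alpha}$.
Suppose that $V(t)$ is locally absolutely continuous and that ${\dot{V} \leq -\lambda V + \iota}$ almost everywhere, for a constant ${\iota \geq 0}$.
If ${V \leq \aE h + \iota / \alpha}$ at ${t = 0}$, then this holds for all ${t \geq 0}$.
In particular, ${h(q(t)) \geq - \iota / (\alpha \aE)}$.
}
\end{corollary}

\begin{proof}
Suppose that the bound fails at $T$, and let $s$ be the last earlier time at which it holds.
On $(s,T]$ we have ${-\alpha \aE h \geq -\alpha V + \iota}$.
As in~(\ref{eq:key}), this gives ${\aE \dot{h} \geq -\lambda V + \iota \geq \dot{V}}$ almost everywhere.
So ${\aE h - V}$ is nondecreasing on $[s,T]$, and the bound holds at $T$ after all.
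\end{proof}

This is the analogue of~\cite[Cor.~1]{Molnar2022}, where the final bound is printed without the factor $1/\aE$.
The factor is needed when ${\aE < 1}$ and ${\iota > 0}$, since the initial condition allows ${\dot{e}_0 = 0}$ and ${h(q_0) = -\iota/(\alpha \aE)}$.
It also appears in~\cite{Liu2025}.

\section{APPLICATIONS TO TWO BARRIERS}
\label{sec:application}

The first example shows that the gradient bound can be relaxed as in Remark~\ref{rem:local}.
The second shows that the exception in Remark~\ref{rem:onS} is real.

\begin{example}[Quadratic obstacle barrier]
For a ball of radius ${r > 0}$ centered at $q_{\rm o}$ in ${Q = \mathbb{R}^n}$, take ${h(q) = \| q - q_{\rm o} \|^2 - r^2}$.
The gradient is unbounded on $S$, so Assumption~\ref{assum:set} fails.
On the layer of Remark~\ref{rem:local}, however, it is bounded by ${C_h = 2 \| q_0 - q_{\rm o} \|}$.
Under~(\ref{eq:safe_velocity}), Assumption~\ref{assum:tracking} and ${\lambda > \alpha}$, a robot starting in $S$ therefore stays in $S$ whenever:
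\begin{equation}
V(q_0,\dot{e}_0) \leq \frac{(\lambda - \alpha) k_1}{2 \| q_0 - q_{\rm o} \|} \, h(q_0).
\end{equation}
\end{example}

\begin{example}[Degenerate barrier] \label{ex:degenerate}
We adapt a standard counterexample.
Let ${\ddot{q} = -\lambda \dot{e}}$ on ${Q = \mathbb{R}}$, with ${h(q) = -q^2}$, ${\qs = 1}$ and ${V = |\dot{e}|}$.
Both assumptions hold, and~(\ref{eq:safe_velocity}) holds on ${S = \{0\}}$.
The initial condition ${q_0 = 0}$, ${\dot{e}_0 = 0}$ lies in $S_V$, yet the solution ${q(t) = t}$ leaves $S$ at once.
Hence, without further regularity of $h$, condition~(\ref{eq:safe_velocity}) cannot be restricted to $S$ in Theorem~\ref{thm:safety}.
\end{example}

\section{CONCLUSIONS}
\label{sec:conclusions}

We proved the model-free safety theorem of~\cite{Molnar2022} under its original hypotheses and with its original constant.
Just after a supposed exit from $S_V$, the scaled safety margin $\aE h$ would fall no faster than $V$, so no exit occurs.
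This single comparison of speeds replaces the invariance theorem or comparison lemma of earlier proofs.
As in~\cite{Molnar2022}, exponential tracking is a hypothesis, and it must be verified separately for each robot.

\end{document}
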